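\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\quantile}[1]{\operatorname{Quantile}_{#1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\qlo}{q_{\mathrm{lo}}}
\newcommand{\qhi}{q_{\mathrm{hi}}}

\title{\bf A Short Proof of Coverage for Conformal Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal off-policy evaluation turns trajectories of a behavior policy into a prediction set for the return of a target policy. Foffano, Russo and Proutiere bound the coverage of such sets from below and from above, allowing for errors in the estimated likelihood ratio. The existing proof passes through an auxiliary target distribution, weighted exchangeability, and a tail bound for the sum of the weights. We give a proof that needs none of these. It uses one algebraic identity, the symmetry of an i.i.d.\ sample, the definition of a quantile, and Jensen's inequality. It gives an explicit constant under a weaker moment condition. It also identifies two correction terms without which the printed statements fail, as we show by examples.
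\end{abstract}

\section{Introduction}

This note concerns the prediction of the return $Y$ of a target policy $\pi$ in a finite-horizon Markov Decision Process (MDP), given the initial state $X$ and $n$ trajectories of a behavior policy $\pi^b$. The two policies induce different laws for $(X,Y)$. Weighted Conformal Prediction (CP) compensates for this by weighting the data with an estimate $\hat w$ of the likelihood ratio $w$ between these laws.

The main theoretical result of Foffano, Russo and Proutiere \cite[Propositions 1--4]{foffano} is that the resulting set $\hat C_n$ satisfies
\begin{equation}\label{eq:goal}
1-\alpha-\Delta_w\;\le\;\mathbb{P}^{\pi^b,\pi}\big[Y\in\hat C_n(X)\big]\;\le\;1-\alpha+\Delta_w+c\,n^{1/r-1},
\end{equation}
where $\Delta_w=\frac12\E^{\pi^b}|\hat w-w|$. It is assumed there that $\E^{\pi^b}[\hat w^r]\le M_r^r$ for some $r\ge2$. The upper bound also requires untied scores, and its constant $c=c(M_r,r)$ is unspecified. Propositions 1 and 2 of \cite{foffano} treat a single score, with exact and with estimated weights. Propositions 3 and 4 treat the \emph{double-quantile} set, which calibrates each tail separately.

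The difficulty in proving \eqref{eq:goal} comes from dividing the weights by their random sum, which must then be shown not to be small. We avoid this by drawing the test point, too, from the behavior policy. The shift then appears as a factor $\hat w(X,Y)$, and averaging this factor over the sample cancels the denominator.

Our contributions are the following. (i) We prove \eqref{eq:goal} for a single score in half a page, without invoking any result on CP (Proposition~\ref{prop:single}). The lower bound needs only a first moment, and the upper bound holds for all $r\ge1$ with $c=M_r$. (ii) We deduce the double-quantile case by adding two copies of the same estimate (Proposition~\ref{prop:double}).

Two qualifications are unavoidable, because the statements in \cite{foffano} are false without them. First, \eqref{eq:goal} presupposes $\E^{\pi^b}\hat w=1$. This is used in the proofs of \cite{foffano} but is missing from the statements. We allow any mean, with an explicit correction that vanishes when the mean is one. Second, the double-quantile upper bound needs an extra term for returns that are rejected by both tails at once. Section~\ref{sec:examples} gives a counterexample for each point. All other assertions of the four propositions are proved as stated.

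\section{Related work}\label{sec:related}

\subsection{Off-Policy Evaluation (OPE)}

Conformal prediction sets for the outcome of a target policy were proposed by Taufiq et al.\ \cite{taufiq} for contextual bandits, and also by Zhang, Shi and Luo \cite{zhang}. The paper \cite{foffano} carries the first of these methods over to MDPs and calibrates the two tails separately, as Romano et al.\ \cite{romano} did for unweighted data.

\subsection{Weighted Conformal Prediction}

\emph{Exact weights.} Tibshirani et al.\ \cite{tibshirani} prove the lower bound $1-\alpha$ by conditioning on the unordered sample and summing over permutations, and \cite{taufiq,foffano} follow them. Harrison \cite{harrison} had obtained the same inequality for importance sampling $p$-values, using change of measure, symmetry and an inequality for weighted ranks. Recent change-of-measure proofs appear in \cite{shihab,pournaderi}. We borrow this idea. For the exact-weight lower bound alone, our proof reduces to essentially that argument, and we claim no gain in this special case.

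\emph{Estimated weights and the upper bound.} The full statement \eqref{eq:goal} originates with Lei and Cand\`es \cite[Proposition 1]{lei}. The simplest earlier proof we know is theirs, as adapted in \cite[Appendix A.2]{taufiq}, to which \cite{foffano} defers. It has five steps:
\begin{enumerate}\itemsep0pt
\item[(a)] build an auxiliary target law for which $\hat w$ is the exact ratio;
\item[(b)] under that law, use weighted exchangeability to bound the excess coverage by the expected largest normalized weight;
\item[(c)] prove a tail bound for the event that the weights sum to at most $n/2$;
\item[(d)] off that event, bound the largest weight, with the test and calibration points having different laws;
\item[(e)] return to the true target law by total variation.
\end{enumerate}
Recent treatments keep the expected largest normalized weight as a remainder \cite{min,choi}, and \cite{choi} retains (a) and (e). Below, one identity replaces (a) and (e), one average replaces (b), step (c) disappears, and (d) becomes one line.

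The work closest in form is that of Gibbs, Cherian and Cand\`es \cite{gibbs}. For sets built by quantile regression on a linear class, they test the coverage error against a function $f$ and bound it in terms of $\E\max_i|f(X_i)|/(n+1)$, using the optimality conditions of the regression. For positive weights depending on $x$ only, our estimate \eqref{eq:core} can be viewed as the one-dimensional case of theirs after rescaling the score. Our contribution is to read this estimate directly off the weighted quantile, and to show that the whole of \eqref{eq:goal} follows from it by one identity.

\section{Preliminaries}

\subsection{Returns and likelihood ratios}

Consider an MDP with finite state and action spaces, horizon $H$, and an initial distribution that does not depend on the policy. To a trajectory $\tau=(x_t,a_t,R_t)_{t=1}^H$ we attach the pair $Z=(X,Y)$, where $X=x_1$ and $Y=\sum_tR_t$ is the realized return. Let $P$ and $Q$ be the laws of $Z$ under $\pi^b$ and $\pi$. We work under the assumption of \cite{foffano}.

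\begin{assumption}\label{ass}
From each initial state, the law of $\tau$ under $\pi$ is absolutely continuous with respect to its law under $\pi^b$. The calibration points $Z_1,\dots,Z_n$, $n\ge1$, are i.i.d.\ with law $P$.
\end{assumption}

Since $Z$ is a function of $\tau$, the ratio $w=\mathrm{d}Q/\mathrm{d}P$ exists, and $\E_Pw=1$. Section~\ref{sec:main} uses no other property of the MDP.

\subsection{Conformalized sets}

A real-valued score $s$ and a finite nonnegative weight function $\hat w$, with $\E_P\hat w<\infty$, are fitted on separate training data. We regard both as fixed measurable functions. For $z=(x,y)$ and $\alpha\in(0,1)$, put
\[
\hat F_n^{z}=\frac{\sum_{i=1}^n\hat w(Z_i)\,\delta_{s(Z_i)}+\hat w(z)\,\delta_\infty}{\sum_{i=1}^n\hat w(Z_i)+\hat w(z)},
\qquad
\hat C_n^{s,\alpha}(x)=\big\{y:\ s(x,y)\le\quantile{1-\alpha}(\hat F_n^{x,y})\big\}.
\]
Here $\quantile{\beta}(F)=\inf\{t\in\mathbb{R}:F((-\infty,t])\ge\beta\}$, with $\inf\emptyset=\infty$. We set $\hat F_n^z=\delta_\infty$ when the denominator is zero.

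The \emph{coverage} of a set $\hat C_n$ is $\cov(\hat C_n)=\mathbb{P}^{\pi^b,\pi}[Y\in\hat C_n(X)]$. The probability is over the calibration points and an independent pair $(X,Y)\sim Q$. Finally, define
\[
\Delta_w=\tfrac12\,\E_P|\hat w-w|,\qquad b=\big(\tfrac12-\alpha\big)\big(\E_P\hat w-1\big).
\]
For normalized weights $b=0$, and for exact weights $b=\Delta_w=0$.

\section{Coverage of Conformalized Off-Policy Evaluation}\label{sec:main}

We first treat an arbitrary score, and then the two-tailed constructions.

\subsection{A single score function}

The next statement gives \cite[Proposition 1]{foffano} when $\hat w=w$, and \cite[Proposition 2]{foffano} when $\E_P\hat w=1$.

\begin{proposition}\label{prop:single}
Under Assumption~\ref{ass}, the set $\hat C_n=\hat C_n^{s,\alpha}$ satisfies
\[
\cov(\hat C_n)\ge1-\alpha+b-\Delta_w .
\]
Suppose also that the calibration scores are almost surely distinct, and that $\E_P[\hat w^r]\le M_r^r$ for some $r\ge1$. Then
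\[
\cov(\hat C_n)\le1-\alpha+b+\Delta_w+M_r\,n^{1/r-1}.
\]
\end{proposition}

\begin{proof}
Draw one more point from $P$, so that $Z_1,\dots,Z_{n+1}$ are i.i.d. Write $U_i=\hat w(Z_i)$ and $V_i=s(Z_i)$, and for the last point put
\[
U=U_{n+1},\qquad W=w(Z_{n+1}),\qquad I=\ind{Y_{n+1}\notin\hat C_n(X_{n+1})}.
\]
By the definition of $w$, the difference $\cov(\hat C_n)-(1-\alpha)$ is the expectation of
\[
W(\alpha-I)=U(\alpha-I)+(U-W)\big(\tfrac12-\alpha\big)+(W-U)\big(\tfrac12-I\big).
\]
The second term has mean $b$, and the third has absolute value $\frac12|W-U|$. Hence
\begin{equation}\label{eq:identity}
\Big|\cov(\hat C_n)-(1-\alpha+b)-\E[U(\alpha-I)]\Big|\le\Delta_w .
\end{equation}
It remains to show that
\begin{equation}\label{eq:core}
0\le\E[U(\alpha-I)]\le M_r\,n^{1/r-1},
\end{equation}
where only the right inequality may use the additional hypotheses.

Let $S=\sum_{i=1}^{n+1}U_i$, and let $\eta$ be the $(1-\alpha)$-quantile of $G=S^{-1}\sum_{i=1}^{n+1}U_i\delta_{V_i}$, with $G=\delta_\infty$ if $S=0$. A number $v$ exceeds the $(1-\alpha)$-quantile of a finitely supported law exactly when that law gives mass at least $1-\alpha$ to $(-\infty,v)$. The laws $G$ and $\hat F_n^{Z_{n+1}}$ agree on $(-\infty,V_{n+1})$, so $I=\ind{V_{n+1}>\eta}$. As $\eta$ is a symmetric function of the $n+1$ points,
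\[
\E[U(\alpha-I)]=\frac{\E[D]}{n+1},\qquad\text{where}\quad D=\alpha S-\sum_{i:\,V_i>\eta}U_i .
\]
The definition of a quantile gives $G(\{t>\eta\})\le\alpha\le G(\{t\ge\eta\})$. Multiplying by $S$,
\[
0\le D\le\sum_{i:\,V_i=\eta}U_i .
\]
This proves the left inequality in \eqref{eq:core}.

The right inequality is trivial for $n=1$, since $\E U\le M_r$. For $n\ge2$ we have $\mathbb{P}[V_1=V_2]=0$, so almost surely the last sum has at most one term. Thus $D^r\le\sum_{i=1}^{n+1}U_i^r$, and Jensen's inequality gives $\E[D]\le(n+1)^{1/r}M_r$. Dividing by $n+1$ completes the proof.
\end{proof}

\subsection{Calibrating the two tails separately}

\subsubsection{Double-quantile score}

Given functions $\qlo$ and $\qhi$ fitted on the training data, let $s_0(x,y)=\qlo(x)-y$ and $s_1(x,y)=y-\qhi(x)$. The double-quantile set of \cite{foffano} is
\begin{equation}\label{eq:double}
\hat C_n(x)=\hat C_n^{s_0,\alpha/2}(x)\cap\hat C_n^{s_1,\alpha/2}(x).
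\end{equation}
With $Z_{n+1}\sim P$ as above, let $I_j$ be the indicator of $Y_{n+1}\notin\hat C_n^{s_j,\alpha/2}(X_{n+1})$, and put
\[
\kappa_n=\E[\hat w(Z_{n+1})\,I_0I_1]\ge0 .
\]
For exact weights, $\kappa_n$ is the probability that the target return is rejected by both tails.

\begin{proposition}\label{prop:double}
Under Assumption~\ref{ass}, the set \eqref{eq:double} satisfies
\[
\cov(\hat C_n)\ge1-\alpha+b+\kappa_n-\Delta_w .
\]
If the additional hypotheses of Proposition~\ref{prop:single} hold for each of $s_0$ and $s_1$, then
\[
\cov(\hat C_n)\le1-\alpha+b+\kappa_n+\Delta_w+2M_r\,n^{1/r-1}.
\]
Moreover, $\kappa_n=0$ when the two sets in \eqref{eq:double} always have union $\mathbb{R}$. This is the case if $\qhi-\qlo$ is constant.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:identity} applies to any prediction set. Here $I=I_0+I_1-I_0I_1$, so
\[
\E[U(\alpha-I)]=\E\big[U\big(\tfrac\alpha2-I_0\big)\big]+\E\big[U\big(\tfrac\alpha2-I_1\big)\big]+\kappa_n .
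\]
Both bounds follow from \eqref{eq:core} at level $\alpha/2$.

If the union is $\mathbb{R}$, then $I_0I_1=0$. Finally, let $s_0+s_1$ be constant, and suppose that some value of $Z_{n+1}$ is rejected twice. Then $S>0$, and for each $j$ the indices $i$ with $s_j(Z_i)\ge s_j(Z_{n+1})$ have total weight at most $\alpha S/2$. Every index belongs to at least one of these two groups, so $S\le\alpha S$, a contradiction.
\end{proof}

Dropping $\kappa_n\ge0$ gives \cite[Proposition 3]{foffano} and, for normalized weights, the lower bound of \cite[Proposition 4]{foffano}. The upper bound printed there follows with $c=2M_r$ when $\kappa_n=0$. Since $\kappa_n$ occurs in \emph{both} of our bounds, it is not a loss in the proof: with exact weights, the excess coverage is $O(n^{1/r-1})$ if and only if $\kappa_n$ is.

\subsubsection{Shifted values}

The choice $\qlo=\qhi=0$ calibrates the returns themselves, and Proposition~\ref{prop:double} applies with $\kappa_n=0$. On the scale of the returns, the lower endpoint is then computed with the test weight placed at $-\infty$. The shifted-values formula in \cite{foffano} keeps this weight at $+\infty$ for both endpoints, and should be amended accordingly. As printed, for $n=1$ and $\hat w=w=1$ it returns $[Y_1,\infty)$, whose coverage is $1/2$ for continuous returns, whatever $\alpha$ is.

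\section{Coverage with likelihood ratios estimated offline}

The correction $b$ is affine in $\hat w$, so it averages to zero for an unbiased estimator. We illustrate this with the empirical estimator of \cite{foffano}. Suppose that $P$ has finite support, and that the training trajectories are i.i.d.\ under $\pi^b$ and independent of the calibration and test points. Let $\hat w(z)$ be the average of
\[
\rho(\tau)=\prod_{t=1}^H\frac{\pi(a_t|x_t)}{\pi^b(a_t|x_t)}
\]
over the $N(z)$ training trajectories with $Z=z$, and set $\hat w(z)=0$ if there are none.

\begin{proposition}
Let Assumption~\ref{ass} hold, and let $\rho$ take values in an interval of length $L$. Condition on the pairs $Z$ of the training trajectories, and suppose that $N(z)\ge N\ge1$ on the support of $P$. Averaged over the remaining randomness of the training data, the sets of Propositions~\ref{prop:single} and~\ref{prop:double} have coverage at least $1-\alpha-L/(4\sqrt N)$.
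\end{proposition}

\begin{proof}
Since $\E^{\pi^b}[\rho\,\ind{Z=z}]=Q(\{z\})$, we have $\E^{\pi^b}[\rho\mid Z=z]=w(z)$. Under the conditioning, $\hat w(z)$ is therefore an average of $N(z)$ independent variables with mean $w(z)$ and variance at most $L^2/4$. So $b$ has mean zero and, by the Cauchy--Schwarz inequality, $\Delta_w$ has mean at most $L/(4\sqrt N)$. Now average the lower bounds.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

Both examples have $H=1$ and $\alpha=0.1$, with bounded weights and untied scores.

\subsection{The normalization cannot be omitted}

Take one state, $\pi=\pi^b$, and $Y$ uniform on $[0,1]$. Let $s(x,y)=y$ and $\hat w(x,y)=\ind{y\le1/2}$. Then $\Delta_w=0.25$, so \eqref{eq:goal} would promise coverage at least $0.65$.

A return above $1/2$ is rejected unless all calibration weights vanish, which has probability $2^{-n}$. The other returns contribute $\E[U(1-I)]=0.45+\E[U(\alpha-I)]$ to the coverage. By \eqref{eq:core} with $r=2$, the coverage therefore tends to $0.45$. Since $b=-0.2$, this is exactly the lower bound of Proposition~\ref{prop:single}. Rescaling $\hat w$ leaves the set unchanged but alters $\Delta_w$, which is why the normalization is a real hypothesis.

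\subsection{Double rejections cannot be ignored}

Take two initial states, $1$ and $2$, with probabilities $0.04$ and $0.96$, and two actions $a,a'$. The reward is uniform on $[-1,1]$, except that action $a'$ in state $2$ gives a reward uniform on $\{9\le|y|\le10\}$. The behavior policy is uniform and the target policy always plays $a$.

Use the exact weights: $w=1$ in state $1$, and $w=2\cdot\ind{|y|\le1}$ in state $2$. Use also the exact $5\%$ and $95\%$ quantiles of the behavior return, which are $\pm0.9$ in state $1$ and $\pm9.8$ in state $2$.

Both scores are at least $-1.9$ in state $1$. Both are at most $-8.8$ at points of state $2$ with positive weight. A test point in state $1$ is thus rejected by both tails as soon as state $2$ carries $95\%$ of the total weight $S$. This share tends to $96\%$ by the law of large numbers, so $\liminf_n\kappa_n\ge0.04$. Proposition~\ref{prop:double} now gives
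\[
\liminf_{n\to\infty}\cov(\hat C_n)\ge0.94,
\]
whereas the upper bound of \cite[Proposition 4]{foffano} tends to $0.9$. The proof given there bounds the coverage by that of one tail, whose nominal level is $1-\alpha/2$ rather than $1-\alpha$.

\subsection{Why no tail bound is needed}

Suppose $\E_P\hat w=1$. Steps (c) and (d) of Section~\ref{sec:related} serve to bound the mean of $\max_iU_i/S$ when the test point has law $\hat w\,\mathrm{d}P$. In our notation, and with $0/0=0$, symmetry shows that this mean is
\[
\E\Big[U_{n+1}\,\frac{\max_iU_i}{S}\Big]=\E\Big[\frac{S}{n+1}\cdot\frac{\max_iU_i}{S}\Big]=\frac{\E[\max_iU_i]}{n+1}.
\]
The denominator cancels exactly. Neither a lower bound on $S$ nor the second moment used to obtain it is required.

\section{Conclusion}

The coverage bounds for conformal off-policy evaluation follow from a single estimate, \eqref{eq:core}, on an i.i.d.\ sample from the behavior policy. Its two sides express that a weighted quantile reaches its level and overshoots it by at most one atom. Estimated weights enter through an algebraic identity, and a second tail through inclusion--exclusion. The same computation supplies the constant in the upper bound and the corrections $b$ and $\kappa_n$.

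\end{document}
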